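# MINIMAX RATES FOR LEARNING THE OPTIMAL ALLOCATION AMONG SYSTEMS WITH CLOSE QUANTILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how quickly a sampling policy can learn the rate-optimal allocation for selecting the system with the largest quantile. Shin, Broadie, and Zeevi (2016) proposed maximizing the expected relative efficiency of the allocation, and showed that it can be made to converge to one as the budget $T$ grows. We determine the minimax loss of efficiency up to constant factors. We assume that the densities on $[0,1]$ are bounded below and lie in a Hölder ball of order $s$, that all gaps to the best quantile are of order $\delta$, and that $\delta$ and $1/T$ are below fixed constants.

For two systems there are phase transitions at $s=1/2$ and $s=1$. A smaller gap makes the problem harder when $s<1/2$, makes it easier when $1/2<s<1$, and has no effect when $s\ge1$. At a fixed small gap the loss has order $T^{-1/2}$ for every $s<1$ and $T^{-2s/(2s+1)}$ for $s\ge1$, so its exponent jumps from $1/2$ to $2/3$. The lower bounds cover all dynamic policies. A two-stage policy attains them without knowing $\delta$, and a variant that needs only an upper bound on $s$ attains them up to logarithms. For any fixed number of systems above two, the loss has order $\min\{1,1/(\delta\sqrt T)\}$ for every $s$.

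## 1 INTRODUCTION

Suppose that several stochastic systems are ranked by a quantile of their output, and that a budget of $T$ samples must be divided among them. Under a fixed division $\boldsymbol\alpha$, the probability of false selection decays exponentially at a rate $\rho(\boldsymbol\alpha)$. The division that maximizes this rate depends on the unknown distributions, so it has to be learned while the budget is being spent.

Shin, Broadie, and Zeevi (2016), henceforth SBZ, score a policy by its *relative efficiency*, the fraction of the maximal rate that its final allocation achieves. They show that a naive policy, which substitutes empirical distributions into $\rho$, has expected efficiency tending to one. They also find its allocation volatile, and propose a steadier but biased policy based on density estimates. Their experiments suggest that the steadier policy is preferable until the budget reaches a level that grows as the gap shrinks. They give no rate of convergence.

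Our objective is to find the best rate that any policy can guarantee. For two close systems, three sources of error determine it.

- The optimal allocation depends on the ratio of the two densities at a point between the quantiles, and this ratio must be estimated nonparametrically.
- The point itself is unknown. This matters when the densities have Hölder order below $1/2$.
- The rate function of a sample quantile need not be convex. Below Lipschitz smoothness, a false selection can be equally likely, on the exponential scale, to occur anywhere in an interval. Then $\rho$ has a corner at its maximum, and an allocation error costs linearly rather than quadratically.

We turn each source into a lower bound, and give a policy showing that nothing else contributes to the order of the loss. The policy switches from a density rule to the plug-in rule at an explicit budget, which makes the tradeoff observed by SBZ quantitative. For Lipschitz densities it never needs to switch.

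The static rate for quantiles was derived by Pasupathy et al. (2010), following the work of Glynn and Juneja (2004) on means. Dynamic policies with limiting guarantees are developed by SBZ, Peng et al. (2021), and Shin et al. (2022). Agrawal et al. (2021) prove first-order optimality of a plug-in policy in the fixed-confidence version of the problem. For normal means with known variances, Li and Gao (2022) study convergence rates of particular allocation algorithms. We know of no earlier rate for the loss of relative efficiency in the quantile problem, and of no lower bound on it.

Relative efficiency scores an allocation. It is not the error exponent of the dynamic policy that produced the allocation, and the two can differ greatly (Wu and Zhou 2018; Li and Wan 2026). It does have an exact operational meaning when the $T$ samples are used to design a much larger static experiment, and our bounds apply to that use as well.

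Our tools are classical: two-point testing bounds and kernel estimators (Tsybakov 2009), the localization argument of cube-root asymptotics (Kim and Pollard 1990), and the bandwidth rule of Lepski (1990). The exponent $2s/(2s+1)$ is the usual one for estimating a density at a point. The contribution is the full dependence on $(T,\delta,s)$ and the constructions behind the two transitions.

Section 2 formulates the problem. Section 3 presents the lower bounds and the policies. Section 4 compares them with the policies of SBZ. The proofs are in the Appendix.

## 2 FORMULATION

### 2.1 Model Primitives

Fix $p\in(0,1)$. System $j\in\{1,\dots,k\}$ has distribution function $F_j$, density $f_j$ on $[0,1]$, and $p$th quantile $\xi_j$. All samples are independent. A policy $\boldsymbol\pi$ knows $T$, may randomize, and chooses each system to sample from the past observations. Its final vector of sampling proportions is $\boldsymbol\alpha_T$.

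For $s>0$, let $m$ be the largest integer strictly below $s$, and put
$$\|f\|_s=\sum_{i=0}^m\sup|f^{(i)}|+\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^{s-m}} .$$
Thus $s=1$ means Lipschitz. Fix $A>1$. The class $\mathcal F_k(s,\delta)$ consists of the configurations $F=(F_1,\dots,F_k)$ that satisfy two conditions.

**(H1)** $f_j\ge1/A$ and $\|f_j\|_s\le A$ for every $j$.

**(H2)** One system has the largest quantile, and its gap to every other quantile lies in $[\delta/2,2\delta]$.

**Throughout, $0<\delta\le\delta_0$ and $T\ge T_0$.** The constants $\delta_0,T_0,c,C$ are positive and depend only on $p,s,A,k$ and the kernel used below. The values of $c$ and $C$ may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. No relation between $T$ and $\delta$ is assumed.

### 2.2 Large Deviations Preliminaries

Let
$$d(q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad I_j(x)=d(F_j(x)).$$
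When system 1 is best, the rate of a static allocation is (SBZ, Proposition 1)
$$\rho(\boldsymbol\alpha)=\min_{j\ne1}\ \min_{x\in[\xi_j,\xi_1]}\{\alpha_1I_1(x)+\alpha_jI_j(x)\}.\tag{1}$$
Write $\rho^*$ for its maximum over the simplex. By monotonicity, the inner minimum may be taken over any larger interval. We use $J=[p/(2A),\,1-(1-p)/(2A)]$. Under (H1), the quantiles are bounded away from the ends of $J$, and each $F_j$ is bounded away from 0 and 1 on $J$.

For two systems a change of coordinates is useful. The function $\psi(q)=\operatorname{sign}(q-p)\sqrt{d(q)}$ is a smooth bijection from $(0,1)$ to $\mathbb R$ with $\psi'>0$. Set
$$z_j=\psi\circ F_j,\qquad u=\frac{z_1+z_2}2,\qquad v=\frac{z_2-z_1}2,\qquad \theta=2\alpha_1-1 .$$
Whichever system is best, (1) becomes $\rho(\theta)=\min_{x\in J}g(\theta,x)$, where
$$g(\theta,x)=u^2+v^2-2\theta uv=(v-\theta u)^2+(1-\theta^2)u^2 .\tag{2}$$
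The function $\rho$ is concave, being a minimum of affine functions.

The *crossing point* $x_0$ is the zero of $u$. It lies between the quantiles and satisfies $I_1(x_0)=I_2(x_0)$, the usual two-system balance condition. Define
$$\zeta=v(x_0),\qquad \theta_0=\frac{z_2'(x_0)-z_1'(x_0)}{z_2'(x_0)+z_1'(x_0)},\qquad\text{where } z_j'=\psi'(F_j)f_j .\tag{3}$$
Also put $a=1/(4A^2)$, $\Theta=[2a-1,1-2a]$, $b(\theta)=\delta|\theta-\theta_0|$, and
$$w=\delta^{1/(1-s)}\ \text{ if }s<1,\qquad w=0\ \text{ if }s\ge1 .$$

**Proposition 1** (Geometry of the rate function) *Let $F\in\mathcal F_2(s,\delta)$. Then $\rho^*\asymp\zeta^2\asymp\delta^2$, and*
$$g(\theta,x)\ge\zeta^2+c(x-x_0)^2-Cb(\theta)^2-Cw^2\qquad(\theta\in\Theta,\ x\in J),\tag{4}$$
$$\rho(\theta)\le\min\{\zeta^2,\ \zeta^2-c\,b(\theta)^2+Cw^2\}\qquad(|\theta|\le1).\tag{5}$$
*Every maximizer $\theta^*$ of $\rho$ lies in $\Theta$ and has $b(\theta^*)\le Cw$. For $\theta\in\Theta$, every minimizer of $g(\theta,\cdot)$ lies within $C(b(\theta)+w)$ of $x_0$, and*
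$$1-\rho(\theta)/\rho^*\le C(\theta-\theta_0)^2+C(w/\delta)^2.\tag{6}$$

In words, $g$ behaves like a quadratic saddle except within distance of order $w$ of the crossing point. When $s\ge1$, the allocation $\theta_0$ is exactly optimal.

### 2.3 Problem Formulation

SBZ seek to maximize $\mathsf E(\mathscr R_T^{\boldsymbol\pi})$, where $\mathscr R_T^{\boldsymbol\pi}=\rho(\boldsymbol\alpha_T)/\rho^*$. We study the worst-case value of this problem.

**Definition 1** (Minimax loss) The *loss* of an allocation is $1-\rho(\boldsymbol\alpha)/\rho^*$, and
$$\mathscr L_k(T,\delta,s)=\inf_{\boldsymbol\pi}\ \sup_{F\in\mathcal F_k(s,\delta)}\big\{1-\mathsf E_F(\mathscr R_T^{\boldsymbol\pi})\big\}.$$

For two systems the answer will be
$$\Lambda_s(T,\delta)=\begin{cases}\min\{T^{-s},\ T^{-1/2}\delta^{-(1-2s)/(1-s)}\},&0<s\le1/2,\\[2pt] \max\{T^{-2s/(2s+1)},\ T^{-1/2}\delta^{(2s-1)/(2-2s)}\},&1/2<s<1,\\[2pt] T^{-2s/(2s+1)},&s\ge1.\end{cases}\tag{7}$$

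It helps to express this through the scales
$$\tau=T^{-1/2},\qquad h=T^{-1/(2s+1)},\qquad \bar h=\max\{\tau,h\},\qquad \varepsilon=\bar h^{\,s}.$$
Note that $\bar h=\tau$ exactly when $s\le1/2$. Substitution gives
$$\Lambda_s=\varepsilon^2\ \text{ if } w\le\bar h,\qquad\qquad \Lambda_s\asymp\frac{\tau\sqrt w}{\delta}+\frac{\tau w}{\delta^2}\ \text{ if } w\ge\bar h .\tag{8}$$
The two expressions have the same order when $w\asymp\bar h$.

## 3 MAIN THEORETICAL RESULTS AND PROPOSED POLICIES

### 3.1 Lower Bounds for All Policies

**Theorem 1** (Minimax lower bound) *For every $s>0$, $\delta\le\delta_0$, and $T\ge T_0$,*
$$\mathscr L_2(T,\delta,s)\ge c\,\Lambda_s(T,\delta).$$
*The bound holds even if the densities are required to be infinitely differentiable, the policy is told which system is best, and it may report any allocation in place of $\boldsymbol\alpha_T$.*

In particular, the hard configurations satisfy assumptions (F1)–(F3) of SBZ. They vary with $T$, whereas the optimality theorem of SBZ concerns one fixed configuration. The next result shows that fixing the configuration does not permit a better exponent.

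**Corollary 1** (Lower bound at a fixed configuration) *Fix $s>0$ and $\delta\le\delta_0$. Let $\beta=1/2$ if $s<1$ and $\beta=2s/(2s+1)$ if $s\ge1$. For every sequence of policies indexed by $T$ and every positive sequence $a_T\to0$, there is one $F\in\mathcal F_2(s,\delta)$ such that $1-\mathsf E_F(\mathscr R_T^{\boldsymbol\pi})>a_TT^{-\beta}$ for infinitely many $T$.*

### 3.2 A Matching Policy for Known Smoothness

Let $K$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Hats on $\xi_j,I_j,u,g$ denote the versions computed from the empirical distribution functions $\hat F_j$. Put $\hat\delta=|\hat\xi_1-\hat\xi_2|$.

**Algorithm A** $\boldsymbol\pi(s,A)$

1. Take two batches of $n=\lfloor aT/2\rfloor$ samples from each system, and form $\hat F_j$ from the first batch. If some $\hat F_j$ takes the value 0 or 1 on $J$, set $\hat\theta=0$ and go to step 5.
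2. *Plug-in rule.* Let $\theta^P$ maximize $\hat\rho(\theta)=\min_{x\in J}\hat g(\theta,x)$ over $\Theta$.
3. *Slope rule.* Let $\hat x$ be the first point of $J$ where $\hat u\ge0$, or the right end of $J$ if there is none. From the second batch, compute the kernel estimate $\hat f_j$ of $f_j(\hat x)$ with bandwidth $h$, and truncate it to $[1/A,A]$. In (3), replace $z_j'(x_0)$ by $\psi'(\hat F_j(\hat x))\hat f_j$. Project the result onto $\Theta$ to obtain $\theta^S$.
4. Set $\hat\theta=\theta^P$ if $s<1$ and $\hat\delta>\bar h^{1-s}$. Otherwise set $\hat\theta=\theta^S$.
5. Spend the remaining budget so that system 1 has $\lfloor T(1+\hat\theta)/2\rfloor$ samples in total.

**Theorem 2** (Performance of Algorithm A) *For $s>0$, $\delta\le\delta_0$, and $T\ge T_0$, Algorithm A has expected loss at most $C\Lambda_s(T,\delta)$ on $\mathcal F_2(s,\delta)$. Hence*
$$\mathscr L_2(T,\delta,s)\asymp\Lambda_s(T,\delta).$$

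**Remark 1** (Switching budget) For $s<1$, the two regimes in (8) meet at
$$T_\delta=\delta^{-\max\{2,\,2s+1\}/(1-s)},$$
which is also the order of the budget at which Algorithm A changes rules. The exponent of $1/\delta$ diverges as $s\uparrow1$. The $T^{-1/2}$ regime therefore begins later and later, and it is absent at $s=1$. This explains the jump in $\beta$.

**Remark 2** (Need for a small gap) The threshold $\delta_0$ must depend on $A$. For a fixed small $\delta$, the family (12) in the Appendix forces a loss of order at least $T^{-1/2}$, and each derivative of its densities is uniformly bounded. It therefore belongs to the class for any given $s\ge1$ once $A$ is large enough.

### 3.3 Alternative Approach for Unknown Smoothness

Suppose that only an upper bound $\bar s\ge s$ is known. Take a kernel whose moments of orders $1,\dots,\lceil\bar s\rceil$ vanish.

**Algorithm B** $\boldsymbol\pi(\bar s,A)$ Run Algorithm A with two changes.

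- In step 3, compute the kernel estimates $\hat f_{j,l}$ for all bandwidths $l\in[(\log T)^2/T,\,1/\log T]$ that are powers of two. Use the largest $l$ such that $|\hat f_{j,l}-\hat f_{j,l'}|\le(\log T)/\sqrt{Tl'}$ for all such $l'\le l$. Then truncate as before.
- In step 4, choose $\theta^S$ if
$$\hat\rho(\theta^P)-\hat\rho(\theta^S)\le\mu:=\big(\tau^2+(\hat\delta\tau)^{4/3}\big)(\log T)^3,$$
and choose $\theta^P$ otherwise.

**Theorem 3** (Performance of Algorithm B) *For each $s\in(0,\bar s]$, $\delta\le\delta_0$, and $T\ge T_0$, Algorithm B has expected loss at most $C\Lambda_s(T,\delta)(\log T)^3$ on $\mathcal F_2(s,\delta)$.*

### 3.4 Three or More Close Systems

With several close competitors, the outer minimum in (1) creates a corner however smooth the densities are.

**Proposition 2** (Several close systems) *For fixed $k\ge3$, every $s>0$, $\delta\le\delta_0$, and $T\ge T_0$,*
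$$\mathscr L_k(T,\delta,s)\asymp\min\{1,\ 1/(\delta\sqrt T)\}.$$

Thus for two systems the allocation can be learned at a rate that is uniform in $\delta\le\delta_0$. For three close systems, a vanishing worst-case loss requires $T\delta^2\to\infty$.

## 4 COMPARISON WITH BENCHMARK POLICIES

The statements of SBZ discussed here are those of the conference version.

### 4.1 Policies for Continuous Distributions

The rule $\theta^P$ is a two-stage form of the naive policy of SBZ. The proof of Theorem 2 shows that this rule alone has the minimax order when $k=2$, $s<1$, and $T\ge T_\delta$. In that range, no form of smoothing improves its worst-case loss by more than a constant factor. We do not analyze the fully sequential form.

For two systems, the density policy of SBZ targets
$$\alpha_1^{\delta*}=\frac{f_2(\xi_2)}{f_1(\xi_1)+f_2(\xi_2)}.$$
Their Theorem 2 states that the loss of this target vanishes with $\delta$. We obtain its exact worst-case order.

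**Proposition 3** (Bias of the density policy) *For $s>0$ and $\delta\le\delta_0$,*
$$\sup_{F\in\mathcal F_2(s,\delta)}\{1-\rho(\boldsymbol\alpha^{\delta*})/\rho^*\}\asymp\delta^{2\min\{s,1\}}.$$

The bias arises because the two densities are evaluated at different points. A common increasing transformation of the outputs changes $\boldsymbol\alpha^{\delta*}$ but leaves $\rho$ unchanged. The slope rule evaluates both densities at the crossing point, and for $s\ge1$ its target is exactly optimal.

### 4.2 The Policy for Discrete Distributions

SBZ use secant slopes in place of densities for discrete distributions. The following example shows that this too needs control of the shape between the quantiles.

**Example 1** (Secant slopes) Fix $M>1$ and let $\eta\downarrow0$. On $\{0,\dots,4\}$, take $F_1(0)=F_2(0)=p/2$ and the following values.

| $x$ | 1 | 2 | 3 |
|---|---|---|---|
| $F_1(x)-p$ | $-M\eta$ | $-\eta/M$ | $\eta^2$ |
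| $F_2(x)-p$ | $\eta^2$ | $2\eta^2$ | $\eta$ |

Then $\xi_1=3$ and $\xi_2=1$, and assumptions (F1), (F2), and (F3') of SBZ hold. By (1), $2p(1-p)\rho(\boldsymbol\alpha)/\eta^2$ converges uniformly to $\min\{\alpha_1/M^2,\alpha_2\}$, whose maximum is $1/(M^2+1)$. The secant slopes are asymptotic to $M\eta/2$ and $\eta/2$, so the secant allocation has $\alpha_1\to1/(M+1)$. Its efficiency tends to
$$\frac{M^2+1}{M^2(M+1)}<\frac2M .$$
Both error parameters in inequality (32) of SBZ are $O(\eta)$, so the lower bound stated there tends to one. That inequality therefore needs an additional assumption.

## A PROOFS

Write $\sigma=\min\{s,1\}$. We use the following consequences of the definitions:
$$\tau^\sigma\le\varepsilon;\qquad w\le\delta\varepsilon\le\bar h\ \text{ if }w\le\bar h;\qquad \tau\le w\ \text{ and }\ \delta\tau\le w^{3/2}\ \text{ if }w\ge\bar h.\tag{9}$$
They follow from $\tau=h^{s+1/2}$ and, when $s<1$, from $\delta=w^{1-s}$. The last two statements hold up to constants when their conditions do.

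### A.1 Proof of Proposition 1

On $J$, each $z_j'$ is bounded above and below by positive constants and is $\sigma$-Hölder with constant $C$. Hence $|u(x)|\asymp|x-x_0|$ and $|\zeta|\asymp\delta$. Since $F_j(x_0)=p+O(\delta)$, the ratio $z_1'(x_0)/z_2'(x_0)$ lies in $[1/(2A^2),2A^2]$. So $\theta_0$ lies in $\Theta$, at a distance at least $c$ from its ends.

The derivative of $v-\theta_0u$ vanishes at $x_0$. Therefore $v-\theta u=\zeta+e$, where
$$e=(\theta_0-\theta)u+O(|u|^{1+\sigma})=O(|u|).$$
By (2), $g-\zeta^2=2\zeta e+e^2+(1-\theta^2)u^2$.

For any fixed $c_1>0$, we have $\delta|u|^{1+\sigma}\le c_1u^2+Cw^2$. For $s<1$ this is Young's inequality, and for $s\ge1$ it holds once $\delta_0\le c_1$. It follows that
$$cu^2-Cw^2\ \le\ g-\zeta^2+2\zeta(\theta-\theta_0)u\ \le\ Cu^2+Cw^2,$$
where the left inequality holds for $\theta\in\Theta$ and the right one for $|\theta|\le1$.

The left inequality gives (4). In the right one, take $u=\zeta(\theta-\theta_0)/C$, which is attained in $J$. Together with $g(\theta,x_0)=\zeta^2$, this gives (5).

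Taking $\theta=\theta_0$ in (4) shows that $\zeta^2-Cw^2\le\rho^*\le\zeta^2$. Then (5) gives $b(\theta^*)\le Cw$. Since $w/\delta\to0$ as $\delta\to0$, we obtain $\rho^*\asymp\delta^2$ and $\theta^*\in\Theta$. The location of the minimizers and (6) follow from (4) and $\rho\le\zeta^2$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Constructing configurations.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Let $\gamma=\psi'(p)\delta/2$. Given a number $t$ and a function $V$ on $[-2,2]$, define
$$F_j(x)=\psi^{-1}(y+e_j(y)),\qquad y=\psi(x),\qquad e_j(y)=\chi(y)\{t+(-1)^jV(y)\}.\tag{10}$$

We have $F_j(x)-x=e_j(y)\int_0^1(\psi^{-1})'(y+\lambda e_j(y))\,d\lambda$, and this vanishes outside a fixed compact subset of $(0,1)$. If $|t|+\|V\|_{1+s}$ is small, the product and chain rules give $\|f_j-1\|_s\le C(|t|+\|V\|_{1+s})$. Thus (H1) holds.

The quantiles correspond to the solutions of $y+t=\pm V(y)$. If also $V(-t)/\gamma$ is close to one, these solutions differ by nearly $2\gamma$. Then $(\xi_1-\xi_2)/\delta$ is close to one, so (H2) holds with system 1 best.

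For $|y|\le1$ we have $u=y+t$ and $v=V(y)$, and $\rho$ is the minimum of (2) over this range. Below, $\kappa$ is a sufficiently small constant. With $\delta_0$ small and $T_0$ large, every choice below meets the smallness conditions.

**Testing.** Consider two choices $(t,V)$ and $(\tilde t,\tilde V)$. Their densities differ by at most $C(|e_j-\tilde e_j|+|e_j'-\tilde e_j'|)$ and are bounded below. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$\mathrm{KL}(F_j,\tilde F_j)\le C\Big\{(t-\tilde t)^2+\int_{-2}^2\big[(V-\tilde V)^2+(V'-\tilde V')^2\big]dy\Big\}.\tag{11}$$

Suppose the right side is at most $C/T$. By the chain rule, the laws $\mathsf P,\tilde{\mathsf P}$ of the history of any policy have divergence at most $C$. The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) states that
$$\mathsf P(E)+\tilde{\mathsf P}(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathsf P,\tilde{\mathsf P})}$$
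for every event $E$. Hence, if every allocation has loss at least $L$ under one of the two configurations, every policy has expected loss at least $cL$ under one of them.

**The regime $w\le\bar h$.** Put $\phi_r(y)=y\chi(y/r)$, and note that $\|r^s\phi_r\|_{1+s}\le C$ for $r\le1$. We use one of two pairs.

- If $s>1/2$, take $t=0$ and $V=\gamma\pm\kappa h^s\phi_h$. Then (11) is at most $Ch^{2s+1}=C/T$.
- If $s\le1/2$, take $V(y)=\gamma+\kappa\tau^s\{\phi_\tau(y-3\tau)-\phi_\tau(y+3\tau)\}$ and $t=\mp3\tau$. Then (11) is at most $C\tau^2=C/T$.

The first pair hides the slope at the crossing point. The second hides the crossing point itself. In both, with $\eta=\pm\kappa\varepsilon$, we have $v=\gamma+\eta u$ for $|u|\le\bar h$, and $|v-\gamma-\eta u|\le C\kappa\varepsilon|u|$ everywhere. By (2),
$$g(\eta,\cdot)\ge\gamma^2+2\gamma(v-\gamma-\eta u)+u^2/2 .$$
The middle term vanishes for $|u|\le\bar h$. For $|u|>\bar h$, (9) bounds its size by $C\kappa\bar h|u|\le u^2/2$. Thus $\rho(\eta)\ge\gamma^2$. Evaluating at $u=0$ then shows that $\rho^*=\rho(\eta)=\gamma^2$.

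Now take $\theta=0$ and $u=-\gamma\eta/2$, which satisfies $|u|\le\bar h$. This gives
$$\rho(0)\le\gamma^2+2\gamma\eta u+2u^2=\gamma^2(1-\eta^2/2).$$
By concavity, every $\theta$ with $\theta\eta\le0$ has loss at least $\eta^2/2$. The testing bound yields $\mathscr L_2\ge c\varepsilon^2$.

**The regime $w\ge\bar h$.** Here $s<1$. We make the curve $(u,v)$ follow a level set of (2) over a window of half-width $r=\kappa w$. Note that $r/\gamma\le C\kappa$. For $|\eta|\le r/(2\gamma)$, put
$$V_\eta(y)=\chi(y/r)E_\eta(y)+\{1-\chi(y/r)\}\gamma,\qquad E_\eta(y)=\eta y+\sqrt{\gamma^2-(1-\eta^2)y^2},\tag{12}$$
where $E_\eta$ is needed only for $|y|\le2r$. Differentiation gives
$$|V_\eta-\gamma|\le Cr^2/\gamma,\qquad|V_\eta'|\le Cr/\gamma,\qquad|V_\eta''|\le C/\gamma .$$
So $V_\eta/\gamma$ is close to one, and the $s$-Hölder constant of $V'_\eta$ is at most $Cr^{1-s}/\gamma\le C\kappa^{1-s}$. The configurations are therefore admissible. Moreover, $\partial_\eta V_\eta$ and $\partial_\eta V'_\eta$ are bounded by $C$ and vanish for $|y|>2r$.

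We claim that
$$y^2+V_\eta^2-2\eta yV_\eta\ge\gamma^2,\qquad\text{with equality for }|y|\le r.\tag{13}$$
The quadratic $Q(v)=y^2+v^2-2\eta yv$ satisfies $Q(E_\eta)=\gamma^2$. For $|y|\ge r$ it also satisfies $Q(\gamma)\ge\gamma^2$, because $2|\eta|\gamma\le r$. For $|y|\le2r$ it is increasing on $v\ge\gamma/2$, and $V_\eta$ lies between $E_\eta$ and $\gamma$. This proves (13).

*Tilting the arc.* Take $t=0$. By (13), $\rho^*=\rho(\eta)=\gamma^2$. Since $g(\theta,\cdot)=g(\eta,\cdot)-2(\theta-\eta)uv$, evaluating at $y=r\operatorname{sign}(\theta-\eta)$ gives
$$1-\rho(\theta)/\rho^*\ge|\theta-\eta|\,r/\gamma.\tag{14}$$
Choose $\eta=\pm\kappa^2\tau/\sqrt w$, which is in the allowed range by (9). Then (11) is at most $C\eta^2r\le C/T$. Hence $\mathscr L_2\ge c\tau\sqrt w/\delta$.

*Translating the arc.* Take $V=V_0$ and $t=\pm\kappa\tau/2$. Then $|t|\le r/2$, and (11) is at most $C/T$. Expanding (2),
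$$g(t/\gamma,\cdot)=y^2+V_0^2-t^2+2(t/\gamma)(y+t)(\gamma-V_0).$$
The last term vanishes for $|y|>2r$. Elsewhere its size is at most $C|t|r^3/\gamma^2\le|t|r/8$. By (13),
$$\rho^*\ge\gamma^2-t^2-|t|r/8 .$$
Suppose that $\theta t\le0$, and evaluate at $y=-r\operatorname{sign}t$. There $(\theta-t/\gamma)u\ge|t|r/(2\gamma)$ and $v\ge\gamma/2$. Consequently,
$$\rho(\theta)\le\gamma^2-t^2+|t|r/8-|t|r/2\le\rho^*-|t|r/4 .$$
Since $\rho^*\asymp\delta^2$, the testing bound gives $\mathscr L_2\ge c\tau w/\delta^2$. In view of (8), Theorem 1 follows. ∎

**Proof of Corollary 1.** We apply Baire's theorem to a complete metric space of configurations (10) with $t=0$.

For $s<1$, use the family (12), indexed by $|\eta|\le r/(2\gamma)$. This family does not depend on $T$. For large $T$, any nonempty open set contains two parameters at distance $\tau$. By (11) and (14), the worst expected loss on that set is at least a positive multiple of $T^{-1/2}$.

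For $s\ge1$, use $V=\gamma+q$, where $q(0)=0$ and $\|q\|_{1+s}\le\kappa$, with the metric of this norm. By Proposition 1 with $w=0$, the loss is at least $c(\theta-q'(0))^2$. Any nonempty open set contains some $q$ together with $q+\kappa'h^s\phi_h$, for some fixed $\kappa'>0$ and all $T$. By (11), the worst expected loss on that set is at least a positive multiple of $h^{2s}$.

For fixed $T$, the expected loss is continuous in the parameter. Indeed, the law of the history is continuous in total variation, and $\rho/\rho^*$ is continuous uniformly in $\theta$. The set of parameters with expected loss at most $a_TT^{-\beta}$ for all $T\ge N$ is therefore closed. We have just shown that it has empty interior. By Baire's theorem, some parameter lies in none of these sets. ∎

### A.3 Proof of Theorem 2

Define
$$D=\max_j\sup_x|\hat F_j(x)-F_j(x)|,\qquad \omega(r)=\max_j\sup_{|x-x_0|\le r}\big|(\hat F_j-F_j)(x)-(\hat F_j-F_j)(x_0)\big| .$$
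The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\mathsf P(D>x)\le4e^{-2nx^2}$. Hence $\mathsf ED^2\le C\tau^2$, and the event $G=\{D\le\tau\log T\}$ fails with probability at most $C/T$.

The function $\rho$ is $C\delta^2$-Lipschitz, because $I_j\le C\delta^2$ between the quantiles. So rounding in step 5 also costs at most $C/T$. Since $1/T\le\Lambda_s$, it suffices to bound the loss of $\hat\theta$ on $G$. On this event the exception in step 1 does not occur, $|\hat\xi_j-\xi_j|\le AD$, and $|\hat x-x_0|\le CD$.

**Lemma 1** (Localized plug-in error) *Let $W\ge w$ be positive, and put $S=D+\delta\sup_{r\ge W}\omega(r)/r$. Then $\mathsf ES^2\le C(\tau^2+\delta^2\tau^2/W)$. On $G$, for every $\theta\in\Theta$,*
$$\rho^*-\rho(\theta)\le C\{SW+S^2+\hat\rho(\theta^P)-\hat\rho(\theta)\},\tag{15}$$
$$\hat\rho(\theta^P)-\hat\rho(\theta)\le C\{b(\theta)^2+W^2+S^2\}.\tag{16}$$

*Proof.* Divide the increment in the definition of $\omega$ by $1-|F_j(x)-F_j(x_0)|$. The result is a martingale as $x$ moves away from $x_0$ on either side, and the divisor is bounded below. Doob's inequality gives $\mathsf E\,\omega(r)^2\le C\tau^2r$. Therefore
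$$\mathsf E\sup_{r\ge W}\frac{\omega(r)^2}{r^2}\le\sum_{i\ge0}\frac{\mathsf E\,\omega(2^{i+1}W)^2}{4^iW^2}\le\frac{C\tau^2}W,$$
which proves the moment bound.

On $G$, Taylor's theorem gives $\hat I_j-I_j=d'(F_j)(\hat F_j-F_j)+O(D^2)$ uniformly on $J$. Also $d'(F_j(x))=d'(F_j(x_0))+O(|x-x_0|)$ and $d'(F_j(x_0))=O(\delta)$. With $e_0=(\hat g-g)(\theta_0,x_0)$, it follows that
$$\begin{aligned}|(\hat g-g)(\theta,x)-e_0|&\le C\{D|x-x_0|+\delta\,\omega(|x-x_0|)+Db(\theta)+D^2\}\\&\le CS\{|x-x_0|+b(\theta)+W+S\}.\end{aligned}\tag{17}$$

Let $x'$ minimize $\hat g(\theta^*,\cdot)$ on $J$, and let $x''$ minimize $g(\theta,\cdot)$. Put
$$\Gamma=g(\theta^*,x')-g(\theta,x''),\qquad R=|x'-x_0|+|x''-x_0|+b(\theta)+b(\theta^*).$$
Then $\Gamma\ge\rho^*-\rho(\theta)\ge0$. By (4) and (5), $\Gamma\ge c(x'-x_0)^2+c\,b(\theta)^2-Cw^2$. Proposition 1 also bounds $|x''-x_0|$ and $b(\theta^*)$, and we obtain $R\le C(\sqrt\Gamma+W)$.

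Since $\theta^*\in\Theta$, we have $\hat g(\theta^*,x')-\hat g(\theta,x'')\le\hat\rho(\theta^P)-\hat\rho(\theta)$. Applying (17) at both points gives
$$\Gamma\le\hat\rho(\theta^P)-\hat\rho(\theta)+CS(\sqrt\Gamma+W+S).$$
Absorbing the term $CS\sqrt\Gamma$ proves (15).

For (16), evaluate $\hat g(\theta^P,\cdot)$ at a minimizer of $g(\theta^P,\cdot)$. By Proposition 1 and (17),
$$\hat\rho(\theta^P)-e_0-\zeta^2\le-c\,b(\theta^P)^2+CW^2+CS\{b(\theta^P)+W+S\}\le C(W^2+S^2).$$
By (4) and (17), $\hat\rho(\theta)-e_0-\zeta^2\ge-C\{b(\theta)^2+W^2+S^2\}$. Subtracting proves (16). ∎

On $G$, $\hat\delta$ differs from the true gap by at most $C\tau\log T$. When $s<1$, this is at most $\bar h^{1-s}/2$. So on $G$ the slope rule can be chosen only if $w\le C\bar h$, and the plug-in rule only if $w\ge c\bar h$.

*The slope rule.* Suppose that $w\le C\bar h$. On $G$, (3) and the Hölder condition give
$$|\theta^S-\theta_0|\le C\Big\{D^\sigma+\sum_j|\hat f_j-f_j(\hat x)|\Big\}.\tag{18}$$
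Given the first batch, a kernel estimate with bandwidth $l$ has bias at most $Cl^s$ and variance at most $C/(Tl)$ (Tsybakov 2009, Propositions 1.1 and 1.2). Truncation cannot increase its error. Hence
$$\mathsf E[(\theta^S-\theta_0)^2;G]\le C(\tau^{2\sigma}+h^{2s})\le C\varepsilon^2 .$$
By (6) and (9), the expected loss of $\theta^S$ on $G$ is at most $C\varepsilon^2$.

*The plug-in rule.* Suppose that $w\ge c\bar h$. Take $W=w$ in Lemma 1, and put $\nu=\tau+\delta\tau/\sqrt w$. By (9), $\nu\le Cw$. By (15), the expected loss of $\theta^P$ on $G$ is at most
$$\frac{C(\nu w+\nu^2)}{\delta^2}\le C\Big(\frac{\tau w}{\delta^2}+\frac{\tau\sqrt w}{\delta}\Big).$$

By (8), each bound is at most $C\Lambda_s$ in the range where it applies. ∎

### A.4 Proof of Theorem 3

Outside an event of probability $C/T$, the event $G$ occurs and the following two bounds hold.

- For every bandwidth $l$ on the grid, $\hat f_{j,l}$ is within $(\log T)/(4\sqrt{Tl})$ of its mean given the first batch.
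- For every $r\ge\tau$, $\omega(r)\le\tau\sqrt r\log T$.

Both follow from Bernstein's inequality and a union bound over polynomially many events, each of probability at most $2e^{-c(\log T)^2}$. For the second, use dyadic $r$ and points $x$ spaced $1/T$ apart, and interpolate by monotonicity. We work on the event where all these bounds hold.

For $l\le h$, the bias is at most $Cl^s\le(\log T)/(4\sqrt{Tl})$. So the largest grid bandwidth not exceeding $h$ passes the test in Algorithm B, and the selected bandwidth is at least as large. Comparing the two estimates gives $|\hat f_j-f_j(\hat x)|\le Ch^s\log T$. By (18), $|\theta^S-\theta_0|\le C\varepsilon\log T$.

Put $\nu_0=\tau+(\delta\tau)^{2/3}$. The bound on the error of $\hat\delta$ gives $\mu\asymp\nu_0^2(\log T)^3$.

Suppose that $w\le\bar h$. We claim that $w\le\delta\varepsilon\le\nu_0$. If $\bar h=\tau$, this follows directly from (9). If $\bar h=h$, it follows from $(\delta\varepsilon)^3\le\delta^2h^{2s+1}=(\delta\tau)^2$. Take $W=\nu_0$ in Lemma 1, so that $S\le C\nu_0\log T$. By (16),
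$$\hat\rho(\theta^P)-\hat\rho(\theta^S)\le C\nu_0^2(\log T)^2\le\mu .$$
The slope rule is therefore chosen, and by (6) its loss is at most $C\varepsilon^2(\log T)^2$.

Suppose instead that $w\ge\bar h$. Whichever rule is chosen, $\hat\rho(\theta^P)-\hat\rho(\hat\theta)\le\mu$. Using (15) with $W=w$, as in Section A.3, the expected loss is at most $C\Lambda_s+C\nu_0^2(\log T)^3/\delta^2$. By (9) and (8), $\nu_0^2\le C(\tau w+\delta\tau\sqrt w)\le C\delta^2\Lambda_s$. ∎

### A.5 Proof of Proposition 2

Since $I_j(x)\asymp(x-\xi_j)^2$ on $J$, we have $\rho^*\asymp\delta^2$ and $\rho(\boldsymbol\alpha)\le C\delta^2\min_j\alpha_j$. So there is a constant $a'>0$ such that every allocation with loss at most $1/2$ has all coordinates at least $a'$.

*Upper bound.* Take $\lfloor a'T\rfloor$ samples from each system. Maximize the empirical version of (1), with $x\in J$, over $\{\min_j\alpha_j\ge a'\}$, and complete the budget accordingly. Define $D$ as before.

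If $D\le c\delta$, the sample best is correct and $\sqrt{\hat I_j}=|z_j|+O(D)$ on $J$. All true and empirical minimizers then lie within $C\delta$ of the best quantile, and in that range $|\hat I_j-I_j|\le C\delta D$. So the loss is at most $CD/\delta+C/T$. The same bound is trivial if $D>c\delta$. Taking expectations gives the claim.

*Lower bound.* In (10), use $e_j=c_j\chi$, with $c_1=-\gamma$, $c_2=\gamma+t$, $c_3=\gamma-t$, and $c_j=\gamma$ for $j>3$. Take $t=\pm\kappa\min\{\tau,\delta\}$. The two configurations are admissible, and their divergence per sample is at most $C/T$. The $j$th term of (1) equals
$$G_j=\frac{(c_j+\gamma)^2}{1/\alpha_1+1/\alpha_j}.$$

Let $t>0$, and consider an allocation with $\alpha_2\ge\alpha_3$ and loss at most $1/2$. Then $G_2\ge(1+2t/\gamma)G_3$. Dividing $\alpha_2$ by $1+2t/\gamma$ reduces $G_2$ by at most that factor, so it leaves $\min_jG_j$ unchanged. Since $\alpha_2\ge a'$, rescaling to total one then multiplies the rate by at least $1+ct/\gamma$.

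Thus every allocation with $\alpha_2\ge\alpha_3$ has loss at least $ct/\gamma$. The symmetric statement holds for $t<0$, and the testing bound of Section A.2 completes the proof. ∎

### A.6 Proof of Proposition 3

Put $\theta^\delta=2\alpha_1^{\delta*}-1$, which lies in $\Theta$. Both quantiles are within $2\delta$ of $x_0$, so $|\theta^\delta-\theta_0|\le C\delta^\sigma$. Since $w/\delta\le\delta^\sigma$, (6) gives the upper bound.

For the lower bound, take $t=0$ and $V\equiv\gamma$ in (10). Then $\rho(\theta)=\gamma^2(1-\theta^2)$, so the loss is $\theta^2$. Consider also the configuration $(F_1\circ\Phi,F_2\circ\Phi)$, where
$$\Phi(x)=\begin{cases}x+\kappa x(1-x),&s\ge1,\\ x+\kappa\delta^{s-1}(x-p)^2\chi((x-p)/\delta),&s<1.\end{cases}$$
We have $\|\Phi'-1\|_s\le C\kappa$, so this configuration is admissible, and its quantiles lie within $\delta$ of $p$. It has the same function $\rho$.

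The values of $\Phi'$ at its two quantiles differ by at least $c\delta^\sigma$. So the values of $\theta^\delta$ for the two configurations differ by at least $c\delta^\sigma$. For one of them, the loss $(\theta^\delta)^2$ is at least $c\delta^{2\sigma}$. ∎
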